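# Uneven Rule Frequencies Remove a Low-Degree Barrier to Learning Random Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on dense instances of the Random Language Model (RLM) stall between learning sibling statistics and learning latent symbols. We ask whether the language forces such a plateau. Let $V$ be the vocabulary size and $M=V^{\mu}$ the effective number of rules per symbol. For $0<\mu<1$, that is, for sparsity $\sqrt2<\beta<2$, we prove that it does not. At any fixed depth $L\ge2$, a polynomial-time algorithm recovers the rules with vanishing average error and reaches every full-context entropy from $V^{1+\varepsilon}M$ sentences. With $V^{1-\varepsilon}M$ sentences, no learner improves on uniform guessing by a constant.

The algorithm relies on the unequal frequencies of the rules. In a depth-two grammar with the same $M$ and equiprobable rules, exhaustive search still succeeds from $V^{1+\varepsilon}M$ sentences. However, low-degree polynomials fail below $VM^{(3+\mu)/2}$ sentences and a polynomial-time algorithm succeeds above it, up to factors $V^{\varepsilon}$. This second algorithm also learns the binary Random Hierarchy Model with $0<\mu<1$ at any fixed depth, improving on the $VM^3$ cost of correlation-based learning.

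| Grammar, $0<\mu<1$ | Unlimited computation | Polynomial time |
|---|---|---|
| RLM, any fixed depth $L\ge2$ | $VM$, optimal | $VM$, optimal |
| Equiprobable rules, depth two | at most $VM$ | $VM^{(3+\mu)/2}$, with a matching low-degree lower bound |

**Table 1. Sentences needed to learn the latent symbols,** up to factors $V^{\varepsilon}$ as $V\to\infty$.

## 1 Introduction

Networks trained on hierarchical languages tend to acquire one level of the hierarchy after another. In the Random Hierarchy Model (RHM) [1], where each of $V$ symbols has $M$ equiprobable rules, this has been explained through correlations: a level is learnt when the correlations it induces rise above the sampling noise [2,3]. In self-supervised learning the first latent level then costs $VM^3$ sentences. Under balance and separation assumptions, iterated clustering recovers all levels below the root at that cost [4]. Power-law rule frequencies were studied in [5].

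Hernandez Moreno and Cagnetta [6] recently turned to the Random Language Model [7,8], whose rules have log-normal weights. They found that transformers learn sparse grammars in one stage, and dense grammars in two stages separated by a plateau that grows as a power of $V$. They left open how the latent symbols are learnt and what fixes the cost of learning them.

A plateau can have three causes. The data may not yet determine the latent symbols, finding them may be computationally hard, or the learner may be using its data poorly. Here we separate the three when $M=V^\mu$ with $0<\mu<1$.

**Our Contributions.** All statements are for a known binary tree of fixed depth and $V\to\infty$. Sample sizes are given up to factors $V^\varepsilon$.

- **For $\sqrt2<\beta<2$, the dense RLM can be learnt all at once.** Below $VM$ sentences no learner makes a constant gain in loss. Above it, an algorithm running in time $V^{3+o(1)}$ learns every level, including the root (Theorem 1).
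- **Equiprobable rules create a low-degree barrier.** At depth two and the same sparsity, $VM$ sentences still determine the latent symbols. Polynomials of degree up to $V^c$ fail to find them below $VM^{(3+\mu)/2}$ (Theorem 2).
- **The barrier is attained.** A polynomial-time algorithm succeeds from $VM^{(3+\mu)/2}$ sentences, also in the binary RHM. The exponent of $M$ thus falls from $3$ to a value between $3/2$ and $2$ (Theorem 2).

These results concern what can be learnt efficiently. We prove nothing about the dynamics of gradient descent.

## 2 Random Language Model and its flat counterpart

**Data-Generating Process.** We use the layered RLM of [6]. A *phrase* is an ordered pair of symbols, $u\in[V]^2$. The root of a depth-$L$ binary tree carries a uniform symbol. A node with symbol $a$ draws its pair of children from
$$
\mathcal Q_a(u)=\frac{e^{\beta\mathcal E_{a,u}}}{\sum_{u'}e^{\beta\mathcal E_{a,u'}}},\qquad \mathcal E_{a,u}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\ln V).
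$$
One tensor $\mathcal Q$ serves all nodes. The learner sees $n$ independent sentences, each consisting of the leaves $X_1,\dots,X_{2^L}$. We write $U=(X_1,X_2)$ and $W=(X_3,X_4)$, and call their parents $Z_1$ and $Z_2$.

**Sparsity.** For $\beta<2$, the effective number of rules per symbol is, to leading order in the exponent [6,8],
$$
M=V^{\mu},\qquad \mu=2-\beta^2/2 .
$$
We take $\sqrt2<\beta<2$, so that $0<\mu<1$, and put $\rho=M/V$.

In this range both stages matter. A token carries $(1-\mu+o(1))\ln V$ nats about its sibling, and $U$ carries at least $(1-\mu-o(1))\ln V$ nats about $W$. For $\beta<\sqrt2$, in contrast, all conditional entropies are $\ln V-o(1)$ (App. A).

**Flat grammar.** To remove the spread of frequencies at fixed $M$, let each phrase be a *rule* independently with probability $\rho$. Call the set of rules $\mathcal A$, and give each rule an independent uniform parent $z(u)\in[V]$. Rules with the same parent are *synonyms*.

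A depth-two sentence $(u,w)\in\mathcal A^2$ is grammatical if $(z(u),z(w))\in\mathcal A$. There are about $VM^3$ such sentences. A corpus of size $n\le VM^3/2$ contains each of them independently with probability $p=n/(VM^3)$. Let $Y_{uw}$ indicate that $(u,w)$ is in the corpus. The learner is also given $\mathcal A$, so it starts with the first stage complete.

**Random Hierarchy Model.** In the binary RHM [1], each level has its own table of $VM$ distinct phrases. These are chosen uniformly and dealt evenly to the $V$ parents. The root is uniform, and each parent uses its $M=\lceil V^\mu\rceil$ rules with equal probability.

## 3 Learning schedule of the RLM at any depth

**Task.** At position $t$, a predictor has test loss
$$
\mathcal L_t=-\mathbb E\ln\hat p(X_t\mid X_{<t})\ \ge\ H(X_t\mid X_{<t}).
$$
"With high probability" (w.h.p.) means with probability tending to one over the grammar, the data and the learner's random choices.

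**Theorem 1.** *Fix $\sqrt2<\beta<2$, $L\ge2$ and $\varepsilon>0$. There is $c>0$ such that the following hold.*

*(i) If $n\ge V^{1+\varepsilon}M$, an algorithm that is given $\beta$ and $\varepsilon$ and runs in time $V^{3+o(1)}$ outputs a grammar $\hat{\mathcal Q}$ such that, w.h.p.,*
$$
\frac1V\sum_a\|\hat{\mathcal Q}_a-\mathcal Q_a\|_1\le V^{-c},\qquad \mathcal L_t\le H(X_t\mid X_{<t})+V^{-c}\quad\text{for all }t .
$$
*It also outputs a parser which, w.h.p., returns the whole latent tree of a new sentence with probability at least $1-V^{-c}$.*

*(ii) If $n\le V^{1-\varepsilon}M$ and $V$ is large, every learner has $\mathcal L_t\ge\ln V-V^{-c}$ for all $t$, on average over the grammar and the data.*

The proof is in Apps. A and B. The algorithm reads only the first four tokens of each sentence. Its output has no permutation ambiguity, because the shared tensor lets it match latent symbols to tokens.

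**Frequent rules first.** A typical use of a rule has probability about $1/M$. Rules of probability about $V^{\beta\xi}/M$ account for a fraction $s=V^{-\xi^2/2}$ of all uses. At $\xi\approx2-\beta$ each symbol has only $V^{o(1)}$ such rules. Their phrases, which we call *anchors*, can therefore stand in for the latent symbols without any clustering.

Suppose that the phrases at level $\xi$ are labelled by anchors. Both halves of a sentence are labelled with probability $s^2$. So a latent pair at level $\xi'$ is seen about $ns^2V^{\beta\xi'}/(VM)$ times. These pairs show in which contexts each label occurs, and the contexts in turn label the phrases at level $\xi'$. At $n\approx VM$ this suggests the recursion
$$
\xi'=\xi^2/\beta ,
$$
which reaches the typical rules in $O(\log\log(1/\varepsilon))$ rounds. The main work of the proof is to show that errors do not accumulate, although each round relies on a vanishing fraction of the data.

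Anchors are a standard assumption for topic models [9] and probabilistic grammars [10]. Decoding strong components first is familiar from superposition codes [11]. Here the ensemble supplies the anchors, and the recursion carries them to the information-theoretic threshold.

## 4 Sample complexity with equiprobable rules

**Task.** A flat grammar has no anchors, and the learner must group its rules into synonyms. We measure hardness by the low-degree criterion for estimation [12]. It is standard evidence of computational hardness, but it is not a lower bound against all algorithms.

**Theorem 2.** *Fix $0<\mu<1$ and $\varepsilon>0$, and let $n_c=VM^{(3+\mu)/2}$. The following hold for the depth-two flat grammar.*

*(i) If $n\ge V^{1+\varepsilon}M$, exhaustive search w.h.p. recovers the partition into synonyms on all but an $o(1)$ fraction of the rules.*

*(ii) If $n\le V^{-\varepsilon}n_c$, there is $c>0$ such that, w.h.p. over $\mathcal A$, the following holds. Take distinct rules $u_1,u_2$ and let $x=\mathbf 1\{z(u_1)=z(u_2)\}$. Every polynomial $f(Y)$ of degree at most $V^c$, with coefficients depending arbitrarily on $\mathcal A$, satisfies*
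$$
\mathbb E[fx]^2\le\frac2M\,\mathbb E[f^2]\,\mathbb E[x^2],
$$
*where the expectations are conditional on $\mathcal A$.*

*(iii) If $n\ge V^{\varepsilon}n_c$, an algorithm running in time $V^{O_{\mu,\varepsilon}(1)}$ w.h.p. recovers the partition exactly. From the same number of sentences of a binary RHM of any fixed depth, it w.h.p. recovers the synonyms at all levels below the root, and the exact set of grammatical sentences.*

The proof is in Apps. C and D. Part (ii) says that no such polynomial has mean squared error below $1-2/M$ times that of the estimate $0$.

**Beyond shared contexts.** The classical test declares two phrases synonymous when they share a context [13]. Two given synonyms are likely to do so only from $n\approx VM^2$ on. Our test is recursive: it asks for several pairs of contexts that themselves pass a test of the same kind. The witness is a pair of trees glued along their leaves, with branching numbers tuned to $\mu$, in the spirit of [14].

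**Relation to block models.** The corpus is a graph on about $VM$ rules with $V$ communities, which is more than the square root of the number of vertices. For the symmetric block model in that regime, Chin, Mossel, Sohn and Wein [15] proposed a threshold below the Kesten–Stigum bound. Carpentier, Giraud and Verzelen [16] established it with low-degree bounds and motif counts.

Our $n_c$ is the value of their formula for a connectivity matrix with second eigenvalue $M^{-1/2}$. Their theorems do not apply here, because our communities are connected along a sparse random graph. The lower bound uses a dual certificate in the manner of Sohn and Wein [17].

## 5 Conclusions

For $0<\mu<1$, two ensembles with the same number of rules per symbol behave differently. With log-normal weights, an efficient learner acquires the whole hierarchy at the sample exponent needed for sibling statistics. With equal weights at depth two, low-degree learners need a factor $M^{(1+\mu)/2}$ more than the $VM$ sentences that suffice for exhaustive search. Any plateau of polynomial width that a transformer shows on the RLM in this range is therefore due to the learner.

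Two questions remain open. The first is whether gradient descent exploits anchors. The depth-two experiments of [6] use $\beta=1.2$, $2$ and $6$, all outside our range, and we do not derive their exponent $3$. The second is the cost of efficient learning for $\beta\le\sqrt2$, where we can no longer read a parent off its phrase.

## Appendix A. Regularity of the random grammar

**Conventions.** We write $f\lesssim g$ for $f\le V^{o(1)}g$, and $f\ll g$ for $f\le V^{-c}g$ with a constant $c>0$. Both are uniform over symbols, phrases and labels. *Most* means with $\ll V$ exceptions. We often use Markov's inequality in this form: if nonnegative numbers sum to $\ll Vg$, then most of them are $\ll g$.

In Apps. A and B, $\mathbf P$ and $\mathbf E$ refer to the couplings, and $\mathbb P$ to a sentence of a fixed grammar. For distributions $p$ and $p'$ we use
$$
\mathrm{KL}(p\|p')\le\big(1+\ln(1/\min p')\big)\,\|p-p'\|_1. \tag{1}
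$$
It follows from $p\ln(p/p')\le(p-p')(1+\ln(1/p'))$ for $1\ge p>p'$.

**Weights and levels.** Put
$$
q_a(u)=\frac{e^{\beta\mathcal E_{a,u}}}{V^{2+\beta^2/2}},\qquad \Omega_a=\sum_uq_a(u),\qquad \Sigma(u)=\sum_aq_a(u),\qquad \mathcal D(x)=\{u:\Sigma(u)\ge x\}.
$$
Then $\mathbf Eq=V^{-2}$ and $\mathcal Q_a=q_a/\Omega_a$. The *owner* of a phrase is $z(u)=\arg\max_aq_a(u)$. An occurrence of a phrase is *stray* if its parent is not its owner.

Let $\xi_0=2-\beta-(\ln V)^{-1/2}$ and $\xi_{k+1}=\xi_k^2/\beta$. Fix $K\ge1$ such that $\lim_{V}\beta\xi_K<\varepsilon/4$. For $k\le K$ set
$$
\tau_k=V^{\beta\xi_k}/M,\qquad s_k=V^{-\xi_k^2/2},\qquad m_k=s_k/\tau_k=V^{2-(\beta+\xi_k)^2/2}.
$$
These are the weight, the total mass and the number per symbol of the rules at level $k$. We have $1/V\ll\tau_k\ll1$ and $m_0\asymp e^{2\sqrt{\ln V}}$, while $1\ll m_k\ll V$ for $k\ge1$. Moreover,
$$
M\tau_{k+1}s_k^2=1,\qquad m_k/V\le\rho s_k^3,\qquad m_{k+1}/V=\rho s_k^2s_{k+1}. \tag{2}
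$$
Let $\omega=\exp((\ln V)^{3/4})$. Then $\omega=V^{o(1)}$, while $m_0$ and all powers of $\ln V$ are $\omega^{o(1)}$. Call a phrase $u$ *$k$-sharp* if $q_{z(u)}(u)\in[\tau_k,2\tau_k]$ and $\Sigma(u)-q_{z(u)}(u)\le\tau_k/\omega$.

**Lemma 3.** *W.h.p. the following hold for all $k\le K$ and at every internal node. Here $Z$ is the symbol of the node, $\pi$ its law, and $U$ its pair of children.*

*(a) For all $a$, $\Omega_a\ge1-V^{-c}$ and $1-V^{-c}\le V\pi(a)\le(\ln V)^L$. Most symbols are* typical*: $\Omega_a$ and $V\pi(a)$ are at most $1+V^{-c}$ at all nodes.*

*(b) For $t\in[1/V,1]$, the set $\mathcal D(t\tau_k)$ has $O(t^{-2}m_k)$ phrases with any given first symbol, second symbol or owner. Any two of its rows share $O(t^{-4}m_k^2/V+\ln^2V)$ columns.*

*(c) Every symbol owns at least $m_k/\ln V$ of the $k$-sharp phrases, and begins at least $m_k/\ln V$ of them.*

*(d) For $t\in[1/V,1]$, $\mathbb P(U\in\mathcal D(t\tau_k),\text{ stray})\lesssim t^{-2}m_k/V$. For $t\in[1,V]$, $\mathbb P(U\in\mathcal D(t\tau_k))\lesssim t^{-\xi_k/\beta}s_k$.*

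*(e) For any fixed $\delta>0$, $\mathbb P(|\ln(Mq_Z(U))|>\delta\ln V)\ll1$.*

*Proof.* Let $r=1+\xi_k/\beta\in(1,2)$. We have $\Sigma^r\le\sum_aq_a\big(q_a^{r-1}+(\Sigma-q_a)^{r-1}\big)$. Independence and Jensen's inequality give $\mathbf E\Sigma^r\le V\mathbf Eq^r+V^{-r}$.

The first term equals $\tau_k^rm_k/V$. The ratio of the second term to the first is $V^{(r-1)(1-\beta^2r/2)}\le1$. Hence, for all $t>0$,
$$
\mathbf P(\Sigma\ge t\tau_k)\le2t^{-r}m_k/V,\qquad \mathbf E[\Sigma;\,\Sigma\ge t\tau_k]\le2t^{1-r}s_k/V. \tag{3}
$$

(a) By (3), the terms of $\Omega_a$ that exceed $\tau_0$ have total mean at most $2s_0\ll1$. By Bernstein's inequality, the sum of the other terms is within $\tau_0^{1/3}$ of its mean, except with superpolynomially small probability. This gives the lower bound on every $\Omega_a$. Markov's inequality gives the upper bound on most of them.

Let $T(a,y)=\sum_{y'}\mathcal Q_a(y,y')$. For fixed $y$ these variables are independent, lie in $[0,1]$ and have mean $1/V$. Chernoff's bound gives $\sum_aT(a,y)\le\ln V$. The variable $\Omega_aT(a,y)$ has the law of $\Sigma$. So, by symmetry and (3),
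$$
\mathbf E\sum_aT(a,y)\mathbf 1\{T(a,y)>2\tau_0\}=\mathbf E\sum_yT(a,y)\mathbf 1\{T(a,y)>2\tau_0\}\le\mathbf P(\Omega_a<\tfrac12)+4s_0\ll1 .
$$
Bernstein's inequality for the remaining terms gives $\sum_aT(a,y)\ge1-V^{-c}$. Both bounds fail with superpolynomially small probability, and both hold for right children too. Induction from the root bounds $\pi$. Since $\pi$ sums to one, its lower bound implies the upper bound $1+V^{-c}$ for most symbols, after decreasing $c$. In particular,
$$
\mathbb P(Z=a,U=u)\le2(\ln V)^Lq_a(u)/V. \tag{4}
$$

(b) The weight vectors of different phrases are independent, and the owner is uniform given $\Sigma$. All the counts are therefore binomial, with means bounded through (3). Apply Chernoff's bound and a union bound over symbols, pairs of symbols and dyadic $t$.

(c) The Gaussian density gives $\mathbf P(q\in[\tau_k,2\tau_k])\asymp m_k/(V^2\sqrt{\ln V})$. The other weights of the phrase are independent of $q$ and have total mean at most $1/V\ll\tau_k/\omega$. Both counts are thus binomial with mean of order $m_k/\sqrt{\ln V}$. Apply Chernoff's bound.

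(d) If $a\ne z(u)$ and $\Sigma(u)\ge t\tau_k$, then $\Sigma(u)-q_a(u)\ge t\tau_k/2$. This last event is independent of $q_a(u)$. By (3), the sum of $q_a(u)/V$ over such pairs $(a,u)$ has mean at most $8t^{-2}m_k/V$. Now use (4) and Markov's inequality for dyadic $t$. The second claim follows in the same way from the second part of (3).

(e) Under the size-biased law $V^2q\,d\mathbf P$, the variable $\ln(Mq)$ is $\mathcal N(0,\beta^2\ln V)$. Use its tail bound, (4) and Markov's inequality. ∎

**Proof of Theorem 1(ii).** Reveal the latent trees of the training sentences. Then generate the test tree from the top, one node at a time, averaging over the grammar.

Consider a node with symbol $a$. By exchangeability of the couplings, all phrases not yet drawn from $a$ are equally likely given the past. Only $O(n+1)\ll V^2$ phrases have been drawn. So the next draw can be coupled to a uniform phrase, with failure probability at most that of repeating a rule plus a term $\ll1$.

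While the coupling holds, a repeat within the test tree needs two equal symbols, which has probability $O(1/V)$. For repeats of training rules, recall that (4) fails with superpolynomially small probability. As in (e), the test rule has weight above $V^{\varepsilon/2}/M$ with averaged probability $\ll1$. A lighter rule occurs in the training set with probability $\lesssim nV^{\varepsilon/2}/(VM)\ll1$.

The law of the test sentence given the data is therefore at expected $\ell_1$ distance $\ll1$ from uniform. By (1) and the chain rule, $H(X_t\mid X_{<t},\text{data})\ge\ln V-V^{-c}$. This entropy is a lower bound on the average loss of every learner. ∎

**The range of $\beta$.** We justify the entropy statements of Sec. 2, which the theorems do not use.

For $\sqrt2<\beta<2$, parts (a) and (e) show that each expansion has conditional entropy $(\mu+o(1))\ln V$. By Theorem 1(i), a phrase determines its parent up to an error probability $\ll1$. Thus $U$ and $W$ each have entropy $(1+\mu+o(1))\ln V$, while $H(U,W)\le(1+3\mu+o(1))\ln V$. Single tokens are nearly uniform by the proof of (a).

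For $\beta<\sqrt2$, take $1<r<\min(2,2/\beta^2)$. Independent centred variables satisfy $\mathbf E|\sum_iY_i|^r\le2\sum_i\mathbf E|Y_i|^r$ [18]. Hence
$$
\mathbf E|V\Sigma-1|^r=O\big(V^{(r-1)(\beta^2r/2-1)}\big)\ll1 .
$$
Since $\Omega_a$ is an average of copies of $V\Sigma$, also $\mathbf E|\Omega_a-1|\ll1$. So, w.h.p., a uniform parent produces a phrase at $\ell_1$ distance $\ll1$ from uniform. By induction the same holds for the sentence, and (1) applies.

## Appendix B. Learning the RLM from its anchors

We prove Theorem 1(i). By discarding data we may assume $\varepsilon<1-\mu$ and $n=\lceil V^{1+\varepsilon}M\rceil$. Fix a grammar that satisfies Lemma 3, and let $A$ be the law of $(Z_1,Z_2)$.

**Sampling.** Split the data into $2K+2$ equal batches. Each step below computes its empirical frequencies $\hat{\mathbb P}$ on a new batch. Bernstein's inequality gives, w.h.p. and for polynomially many events $E$ fixed before the batch,
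$$
|\hat{\mathbb P}(E)-\mathbb P(E)|\ll\mathbb P(E)+V^{-\varepsilon/2}/(VM). \tag{5}
$$
The first batch defines
$$
B_k=\{u:\tau_k/4\le V\hat{\mathbb P}(U=u)\le4\tau_k\},\qquad F_k=\{u:V\hat{\mathbb P}(U=u)\ge V^{-\varepsilon/2}\tau_k\}\supseteq B_k .
$$
The band $B_k$ contains every $k$-sharp phrase with a typical owner. Each $u\in B_k$ has $V\mathbb P(U=u)\ge\tau_k/5$ and $\sum_a\mathcal Q_a(u)\le6\tau_k$. By (4) and Lemma 3(b), a symbol owns at most $(\ln V)^{O(1)}m_k$ phrases of $B_k$. With Lemma 3(d) and (2), this gives
$$
\max_a\mathcal Q_a\big(B_k\cap z^{-1}(a)\big)\lesssim s_k,\qquad \mathbb P(U\in B_k,\text{ stray})\ll s_k^3 . \tag{6}
$$
For any fixed $\eta\in(0,1)$, Lemma 3(b,d) and (4) also give
$$
\begin{aligned}
\mathbb P\big((Z_1,Z_2)\in\mathcal D(V^\eta\tau_k)\big)&\ll s_k,\\
\mathbb P\big((Z_1,Z_2)\in\mathcal D(\tau_k/\omega^4)\setminus\mathcal D(V^\eta\tau_k)\,\big|\,Z_1\big)&\lesssim V^\eta s_k .
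\end{aligned}\tag{7}
$$
The second bound also holds given $Z_2$. By Lemma 3(a), bounds on probabilities for $(Z_1,U)$ transfer to $(Z_2,W)$ up to a factor $V^{o(1)}$.

**The algorithm.** The *labels* are the phrases of $B_0$, so each symbol owns at most $\omega^{o(1)}$ labels. Start with $\lambda_0(u)=u$ on $B_0$. In round $k=0,\dots,K-1$ we drop the index $k$ and use a prime for $k+1$.

1. Let $S_i=\{u\in B:\lambda(u)=i\}$. If $|S_i|>\omega m$, call $i$ *oversize* and empty $S_i$.
2. Let $\kappa=1/(\omega VM)=s^2\tau'/(\omega V)$. Draw an edge $i\to j$ if $\hat{\mathbb P}(U\in S_i,W\in S_j)\ge\kappa$. If $i$ has more than $m'$ outgoing edges, keep any $\lfloor m'\rfloor$ of them. The *context* of $i$ is $C_i=\bigcup_{i\to j}S_j$.
3. Draw independent $\zeta_i$, uniform on $[1,2]$. For $u\in F'$, let $\lambda'(u)$ be the label that maximises $\zeta_i\,\hat{\mathbb P}(U=u,W\in C_i)$.

An occurrence of $u$ with parent $a$ is *misread* if $\lambda(u)$ is undefined or $z(\lambda(u))\ne a$.

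**Lemma 4.** *Suppose that $\mathbb P(U\in B,\text{ misread})\ll s$. Then w.h.p. there are a set $\mathcal G$ containing most symbols, and labels $\nu(y)$ owned by $y\in\mathcal G$, such that*
$$
\mathbb P\big(U\in F',\ Z_1\in\mathcal G,\ \lambda'(U)\ne\nu(Z_1)\big)\ll s'. \tag{8}
$$

*Proof.* The size cap in the first step of the round gives $\sum_a\mathcal Q_a(S_i)\le6\omega s$. Put $\Gamma(y,i)=\mathbb P(W\in C_i\mid Z_1=y)$.

*Step 1: few edges are false.* Call an edge $i\to j$ *true* if
$$
A(z(i),z(j))\,\mathcal Q_{z(i)}(S_i)\,\mathcal Q_{z(j)}(S_j)\ge\kappa/8 ,
$$
and *false* otherwise. Let $\mathcal D'=\mathcal D(\tau'/\omega^4)$. By (4), the latent pairs outside $\mathcal D'$ together contribute at most
$$
(6\omega s)^2\cdot2(\ln V)^L\tau'/(\omega^4V)=o(\kappa)
$$
to $\mathbb P(U\in S_i,W\in S_j)$. Hence a true edge has $(z(i),z(j))\in\mathcal D'$. By (5), a false edge receives probability at least $\kappa/4$ from the event
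$$
\mathcal F=\{U,W\in B,\ (Z_1,Z_2)\in\mathcal D',\ U\text{ or }W\text{ misread}\}.
$$
We split $\mathcal F$ into three parts and use (6) and (7).

- The part where $U$ or $W$ is stray has probability $\ll s^3\le s^2s'$.
- The part where neither is stray and $(Z_1,Z_2)\in\mathcal D(V^\eta\tau')$ has probability $\ll s^2s'$.
- By conditional independence, the rest has probability $\lesssim\mathbb P(U\in B,\text{ misread})\cdot V^\eta s'\cdot s$. This is $\ll s^2s'$ if $\eta$ is small enough.

The sets $S_i\times S_j$ are disjoint. So the number of false edges is $\ll s^2s'/\kappa=\omega Vm'$.

Define the defect of a label by
$$
d_i=\#\{\text{false edges }i\to j\}+\sum_{\text{true }i\to j}\ \sum_{a\ne z(j)}\mathcal Q_a(S_j)/s .
$$
By Lemma 3(b), each $j$ receives $\lesssim m'$ true edges. By hypothesis, $\sum_j\sum_{a\ne z(j)}\mathcal Q_a(S_j)\ll Vs$. Thus $\sum_id_i\ll Vm'$.

Fix $c>0$ such that $\sum_id_i\le V^{1-2c}m'$ and $V^{2c}\le m'\le V^{1-2c}$. Call $i$ *sound* if $d_i\le V^{-c}m'$. At most $V^{1-c}$ labels are unsound.

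*Step 2: most symbols fit one of their own contexts.* Before it is emptied, an oversize class has at least $\omega m/2$ phrases with $z(u)\ne z(i)$. Every occurrence of such a phrase is stray or misread, and together they have probability $\gtrsim s/V$. So $\ll V$ labels are oversize.

By Lemma 3(c), a typical $y$ has $\mathcal Q_y(B)\ge s/(2\ln V)$. For most $y$, the misread part of this mass is $\ll s$. By pigeonhole, most $y$ own a sound label $i$ with $\mathcal Q_y(S_i)\ge s/\omega^{1/3}$. We say that $i$ *represents* $y$.

Let $i$ and $j$ represent $y$ and $y'$, and let $(y,y')$ be $(k+1)$-sharp with a typical owner. Then $A(y,y')\ge\tau'/(2V)$. Hence $\mathbb P(U\in S_i,W\in S_j)\ge\omega^{1/3}\kappa/2$, and the edge $i\to j$ is drawn.

By Lemma 3(b), only $\ll Vm'$ of the $(k+1)$-sharp phrases have an atypical owner or an unrepresented second symbol. So, for most $y$, the representing label keeps at least $m'/(2\ln V)$ edges. Since it is sound, $\gtrsim m'$ of them are true. Each true edge has $\mathbb P(Z_1=y,W\in S_j)\ge\kappa/(48\omega s)$. Therefore
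$$
\max_{i:\,z(i)=y}\Gamma(y,i)\gtrsim ss'\quad\text{for most }y. \tag{9}
$$

*Step 3: most symbols fit no other context.* Now take $\eta=c/10$, and let $D_y$ be row $y$ of $\mathcal D(V^{-\eta}\tau')$. By Lemma 3(b), distinct rows share at most $V^{-c}m'$ symbols.

Define a measure on symbols by $f_i(a)=\mathcal Q_a(C_i\cap z^{-1}(a))/s$. Its atoms are $\lesssim1$ by (6), and its total mass is at most $6\omega m'$. Say that $i$ *attracts* $y$ if $f_i(D_y)\ge V^{-2\eta}m'$.

The mass of $f_i$ outside $D_{z(i)}$ is at most $6\omega d_i$. So if $i$ is sound and $y\ne z(i)$, then $f_i(D_y)\lesssim V^{-c}m'$, and $i$ does not attract $y$.

No label attracts $h=\lceil V^{3\eta}\rceil$ symbols. Otherwise Bonferroni's inequality would give $f_i$ a total mass of at least
$$
hV^{-2\eta}m'-h^2V^{-c+o(1)}m'\ge V^\eta m'/2,
$$
which exceeds $6\omega m'$. The unsound labels thus attract at most $hV^{1-c}\ll V$ symbols in total.

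Let $\mathcal B$ be the event that $W\in B$ and that either $W$ is stray or $(Z_1,Z_2)\in\mathcal D(V^\eta\tau')$. By (6) and (7), $\mathbb P(\mathcal B)\ll ss'$. Hence $\mathbb P(\mathcal B\mid Z_1=y)\ll ss'$ for most $y$. Outside $\mathcal B$, we split according to whether $Z_2\in D_y$ and use (4):
$$
\mathbb P(W\in C_i,\ \mathcal B^c\mid Z_1=y)\lesssim s\tau'\big(V^{-\eta}m'+V^\eta f_i(D_y)\big).
$$
This is $\ll ss'$ unless $i$ attracts $y$. Therefore
$$
\max_{i:\,z(i)\ne y}\Gamma(y,i)\ll ss'\quad\text{for most }y. \tag{10}
$$

*Step 4: the new labels.* By Lemma 3(d) and (2),
$$
\mathbb P(U\in F',\text{ stray})\lesssim V^\varepsilon\rho s^2s'\ll s\,s'^2 .
$$
So, apart from a set of probability $\ll s'$, every $u\in F'$ has $\mathbb P(Z_1\ne z(u)\mid U=u)\ll ss'$. For $u\in F'$, (2) also gives $\mathbb P(U=u)\,ss'\gtrsim V^{-\varepsilon/2}/(VM)$. Hence (5) yields, for all non-exceptional $u$ and all $i$,
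$$
\left|\frac{\hat{\mathbb P}(U=u,W\in C_i)}{\mathbb P(U=u)}-\Gamma(z(u),i)\right|\ll\Gamma(z(u),i)+ss' .
$$

Let $y$ satisfy (9) and (10), and let $\nu(y)$ maximise the score $\zeta_i\Gamma(y,i)$. Then $y$ owns $\nu(y)$. When $z(u)=y$, the error above is at most $V^{-2c'}$ times the top score, for some $c'>0$.

Two positive scores are within a factor $1+V^{-c'}$ of each other with probability $O(V^{-c'})$ over $\zeta$. Since $y$ owns $V^{o(1)}$ labels, w.h.p. the top score leads by this factor for most $y$. Let these $y$ form $\mathcal G$. Every non-exceptional $u\in F'$ owned by $y\in\mathcal G$ receives the label $\nu(y)$. This proves (8). ∎

**Induction.** The hypothesis of Lemma 4 holds for $k=0$ by (6). It passes to $k+1$ by (8), because (6) gives $\mathbb P(U\in B',Z_1\notin\mathcal G)\ll s'$.

If $u\notin F_K$ and $a$ is typical, then $q_a(u)\le3V^{-\varepsilon/4}/M$. So $\mathbb P(U\notin F_K)\ll1$ by Lemma 3(e). Let $\lambda=\lambda_K$, take $\nu$ from the last round, and count undefined values as errors. Then
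$$
\mathbb P(\lambda(U)\ne\nu(Z_1))\ll1. \tag{11}
$$

**Matching labels to tokens.** Latent pairs and token pairs come from the same tensor, so the largest entries of a row identify its symbol.

The *fingerprint* of a vector is the decreasing list of the logarithms of its $\lceil\ln V\rceil$ largest entries. On the last batch, discard the labels with $\hat{\mathbb P}(\lambda(U)=i)>2/V$. Form the empirical matrices of label pairs $(\lambda(U),\lambda(W))$ and of token pairs $(X_1,X_2)$, both multiplied by $V$. Name each label after the token whose row has the closest fingerprint in the sup norm. We show that $\nu(y)$ is named $y$ for most $y$.

Write $\tau=\tau_0$, $\mathcal D=\mathcal D(\tau/\omega)$ and $q^*(u)=q_{z(u)}(u)$. Each row, column and owner has at most $V^{o(1)}$ phrases of $\mathcal D$. Let $\Phi_y$ be the fingerprint of row $y$ of $q^*$. Its entries are at least $\ln\tau$, by Lemma 3(c).

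Say that a vector *copies row $y$* if it differs from $q^*(y,y')$ by $\ll q^*(y,y')+\tau$ whenever $(y,y')\in\mathcal D$, and all its other entries are $o(\tau)$. Its fingerprint is then within $V^{-c}$ of $\Phi_y$, for some $c>0$. By (5), this property passes from probabilities to empirical frequencies.

*Pairs of symbols.* Consider $V$ times the law of the children of any node. Outside $\mathcal D$ its entries are $o(\tau)$, by (4). Inside $\mathcal D$, a typical owner contributes $q^*$ with relative error $\ll1$, and only $\ll V$ phrases have an atypical owner. By Lemma 3(d), the stray contributions sum to $\lesssim m_0\ll V\tau$. So row $y$ copies row $y$ of $q^*$ for most $y$. This applies both to token pairs and to $VA$.

*Pairs of labels.* Let $\Lambda(a,i)=\mathcal Q_a(\lambda^{-1}(i))$ for the retained labels. The matrix of label-pair probabilities is $\Lambda^{\mathsf T}A\Lambda$, and the columns of $\Lambda$ sum to at most $3$. By (11), most $y$ are *clean*: the label $\nu(y)$ is retained and $\sum_{a\ne y}\Lambda(a,\nu(y))\ll1$.

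Latent pairs outside $\mathcal D$ contribute $o(\tau/V)$ to every entry. They contribute $\ll\tau/V$ to the entry $(\nu(y),\nu(y'))$ when $(y,y')\in\mathcal D$ and both symbols are clean.

For latent pairs inside $\mathcal D$, call it a failure if one of the two symbols is unclean or its phrase is not labelled according to $\nu$. By (11) and (7) with a small $\eta$,
$$
\mathbb P\big((Z_1,Z_2)\in\mathcal D,\text{ failure}\big)\ll s_0\lesssim\tau .
$$
So failures change most rows by $\ll\tau/V$ in $\ell_1$. Also, most rows of $\mathcal D$ contain only clean symbols. Hence, for most $y$, row $\nu(y)$ of $V\Lambda^{\mathsf T}A\Lambda$ copies row $y$, with columns matched through $\nu$.

*Separation.* The rows of $q^*$ are independent. Condition on $\Phi_y$, with entries at least $\ln\tau$. Each of the $V^2$ weights behind another row has its logarithm within $10V^{-c}$ of a given entry of $\Phi_y$ with probability $O(V^{-c}m_0/V^2)$. All the entries are matched by distinct weights with probability at most $O(V^{-c}m_0)^{\lceil\ln V\rceil}=o(V^{-2})$. So w.h.p. the $\Phi_y$ are pairwise more than $10V^{-c}$ apart.

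Call $y$ *good* if its token row and its label row both copy row $y$. Suppose that $y$ is good and $\nu(y)$ is named $\tilde y\ne y$. Then the token fingerprint of $\tilde y$ is within $3V^{-c}$ of $\Phi_y$. By separation, $\tilde y$ is not good, and it can play this role for only one $y$. So most names are correct.

**Output.** Let $\hat z(u)$ be the name of $\lambda(u)$. We have shown that $\mathbb P(\hat z(U)\ne Z_1)\ll1$. By Lemma 3(a), the same holds at every internal node. So applying $\hat z$ from the leaves upwards returns the latent tree, except with probability $\ll1$.

Put $\tilde{\mathcal Q}_a(u)=V\hat{\mathbb P}(U=u)\mathbf 1\{u\in F_K,\ \hat z(u)=a\}$, using the first batch. By (5), these frequencies have relative error $\ll1$ on $F_K$. The law of $Z_1$ is at $\ell_1$ distance $\ll1$ from uniform. Hence $V^{-1}\sum_a\|\tilde{\mathcal Q}_a-\mathcal Q_a\|_1\ll1$.

Normalise each row, taking it uniform if it vanishes. This at most doubles the error. Then mix in the uniform law with weight $1/V$ to obtain $\hat{\mathcal Q}\ge V^{-3}$.

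The divergence between the true and the estimated laws of the whole tree is the sum over internal nodes of $\sum_a\pi(a)\,\mathrm{KL}(\mathcal Q_a\|\hat{\mathcal Q}_a)$. This is $\ll1$ by (1) and Lemma 3(a). By data processing and the chain rule, it bounds the sum of the excess next-token losses. The conditionals of $\hat{\mathcal Q}$ can be computed by belief propagation.

There are $V^{1+o(1)}$ labels, so all the counts take time $nV^{1+o(1)}\le V^{3+o(1)}$. This proves Theorem 1(i). ∎

## Appendix C. Algorithms for equiprobable rules

View $\mathcal A$ as a bipartite graph on a left and a right copy of $[V]$. For the RHM, let $\mathcal A$ be the table of the second level from the bottom. In both models, w.h.p., all degrees of $\mathcal A$ and all sizes of synonym classes are $(1+o(1/\ln V))M$.

Let $R$ be the symmetric adjacency matrix of $\mathcal A$ divided by $\sqrt M$, and let $J$ be the all-ones matrix. Inequalities between matrices are entrywise.

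**Lemma 5.** *For fixed $j\ge1$, w.h.p. $R^{2j}\lesssim I+(M^{-1}+M^j/V)J$.*

*Proof.* In both models, any $e$ given edges are all present with probability at most $\rho^e$. We bound the $k$th moment of the number of walks of length $2j$ from $a$ to $a'$. List the $k$ walks step by step, treating $a$ and $a'$ as already visited.

A step to a new vertex contributes $V\rho=M$. A step along a new edge to a visited vertex contributes $O(\rho)$. A step along a used edge contributes $O(1)$.

A walk with a step of the second kind contributes $O(M^{2j}/V)$. In any other walk, the new edges form trees hanging from the earlier graph, so each is crossed at least twice. There are thus at most $j$ new edges. If there are exactly $j$, the walk never leaves the tree hanging from $a$, and so $a'=a$.

The moment is therefore $O_k\big((M^{j-\mathbf 1\{a\ne a'\}}+M^{2j}/V)^k\big)$. Apply Markov's inequality with $k$ arbitrarily large, and a union bound. ∎

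**Proof of Theorem 2(i).** Search for an assignment $z'$ of parents whose classes have sizes $(1\pm1/\ln V)M$ and whose language contains the corpus. The true assignment qualifies.

An assignment that excludes $V^{-\varepsilon/2}VM^3$ grammatical sentences qualifies with probability at most $\exp(-V^{\varepsilon/2}VM)$. There are at most $V^{2VM}$ assignments, so w.h.p. no such assignment qualifies. Both languages have size $(1+o(1))VM^3$, so they differ in $o(VM^3)$ sentences.

Hence, for all but an $o(1)$ fraction of the rules, the sets of continuations under $z$ and $z'$ differ in $o(M^2)$ elements. Under either assignment these sets have size $(1+o(1))M^2$. They coincide for synonyms, and otherwise share $o(M^2)$ elements by Lemma 5 with $j=1$. So $z$ and $z'$ induce the same partition on those rules. ∎

**The witness for Theorem 2(iii).** Choose a rational $\sigma\in(\mu,1)$ with $\sigma-\mu<\varepsilon$. Put $b_0=1/\sigma$ and $\gamma=1/\mu-b_0>0$. While $b_t>1$, define
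$$
k_t=\lceil1/(b_t-1)\rceil,\qquad b_{t+1}=k_t(b_t-1)\in[1,b_t).
$$
The $b_t$ have a common denominator, so $b_T=1$ for some $T$. Put $k_T=1$ and $b_{T+1}=0$.

Let $\mathcal T$ be the tree of height $T+1$ in which each node of height $t+1$ has $k_t$ children. By induction, the subtree below a node of height $t$ satisfies
$$
\#\text{leaves}-\sigma\,\#\text{edges}=\sigma b_t\le1. \tag{12}
$$
In particular, if $\mathcal T$ has $e$ edges and $l$ leaves, then $l=\sigma e$. Let $\mathcal H$ consist of two copies of $\mathcal T$ with corresponding leaves identified. The two copies of a node are *twins*.

By Poisson thinning, split the data into $\lceil\ln^2V\rceil$ independent batches. Each batch is a bipartite graph between left and right phrases. It contains every grammatical pair independently, with probability of order $p_0=M^{(\sigma-3)/2}$. This uses $O(VM^{(3+\sigma)/2}\ln^2V)=o(n)$ sentences.

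For the RHM we use the first four tokens of each sentence. The degree bounds make all node marginals $(1+o(1))/V$, so each grammatical pair has probability $(1+o(1))/(VM^3)$, as required.

Declare two left phrases $u\ne u'$ synonymous if at least $\ln V$ batches contain a copy of $\mathcal H$ with roots $u$ and $u'$. Since $\mathcal H$ is fixed, this takes polynomial time. We show that one batch contains a copy with probability $\ll1$ for non-synonyms, and with probability bounded below by a constant for synonyms. Binomial tail bounds then make all decisions correct w.h.p.

**Non-synonyms.** Let $g_0=I$, and let $g_{t+1}$ be the entrywise $k_t$th power of $Rg_tR$. The number of homomorphisms $\mathcal H\to\mathcal A$ that send the roots to $a$ and $a'$ is $M^eg_{T+1}(a,a')$.

Each homomorphism has $O(M^{2e-l})$ lifts to phrases, and an injective lift is present with probability $O(p_0^{2e})$. Since $p_0^{2e}M^{3e-l}=1$, the expected number of copies is $O\big(g_{T+1}(z(u),z(u'))\big)$.

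We claim that, for $t\le T$,
$$
Rg_tR\lesssim I+\big(M^{-1}+M^{1-b_t-\gamma}\big)J. \tag{13}
$$
As long as $k_0=\dots=k_{t-1}=1$, we have $Rg_tR=R^{2t+2}$ and $b_t=b_0-t$. In that case (13) is Lemma 5.

Once $k_t\ge2$, the same is true of all later indices below $T$. For such $t$, (13) gives
$$
g_{t+1}\lesssim I+\big(M^{-2}+M^{-b_{t+1}-\gamma}\big)J .
$$
Multiply by $R$ on both sides. Using $RJR\lesssim MJ$, Lemma 5 for $R^2$, and $M/V\lesssim M^{1-b_{t+1}-\gamma}$, we obtain (13) for $t+1$.

At $t=T$, (13) shows that the off-diagonal entries of $g_{T+1}$ are $\lesssim M^{-1}+M^{-\gamma}\ll1$.

**Synonyms.** Let $N$ count the embeddings of $\mathcal H$ in which twins are mapped to synonyms. Then $\mathbb EN\asymp M^e\cdot M^{2e-l}p_0^{2e}=1$.

For the second moment, fix one embedding. Classify a second embedding by the set of vertices of $\mathcal H$ that it maps into the image of the first. For a node $x$ of $\mathcal T$, let $n_x\in\{0,1,2\}$ be the number of its twins in this set, a leaf counting twice. The root has $n_x=2$.

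Compare the conditional expected number of such second embeddings with $\mathbb EN$.

- A tree edge $xx'$ yields at most $\min(n_x,n_{x'})$ shared edges. Each gains a factor of order $M^{(3-\sigma)/2}$.
- A non-root node with $n_x\ge1$ loses a factor of order $M$ for its symbol, and another for each of its vertices in the set. The exponent lost is at least $\frac{n_x}2(3-\mathbf 1\{x\text{ is a leaf}\})$.

The ratio is thus $O\big(M^{(\Psi(S_1)+\Psi(S_2))/2}\big)$, where $S_i=\{x:n_x\ge i\}$ and
$$
\Psi(S)=(3-\sigma)e(S)-3(|S|-1)+l(S)=l(S)-\sigma e(S)-3\big(\#\text{components of }S-1\big).
$$
Here $e(S)$ and $l(S)$ count the edges and leaves of $\mathcal T$ within $S$.

Each component is obtained from a full subtree by deleting branches, a branch being an edge together with the subtree below it. By (12), a branch has $l-\sigma e=\sigma(b_t-1)\ge0$. So every component has $l-\sigma e\le1$, and the component of the root has $l-\sigma e\le0$.

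Hence $\Psi\le0$ and $\mathbb EN^2=O(1)$. Therefore $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$ is bounded below.

**Higher levels of the RHM.** Replace each phrase by its recovered class. Up to the names of the symbols, which the test ignores, this yields exact samples of an RHM of depth $L-1$. Repeat on new data until depth one is reached. There, w.h.p., all $VM$ top-level phrases are observed. This proves Theorem 2(iii). ∎

## Appendix D. The low-degree lower bound

We prove Theorem 2(ii). Let $D=\lfloor V^c\rfloor$, with $c<\mu/4$ to be chosen. W.h.p. $|\mathcal A|\le2VM$.

For $e=(u,w)\in\mathcal A^2$, let $I_e$ indicate that $e$ is grammatical. Then $Y_e=I_eC_e$, where the $C_e$ are independent Bernoulli$(p)$ coins.

A set $H$ of such pairs is a directed graph, possibly with loops. Its vertex set consists of $u_1$, $u_2$ and the endpoints of its edges, and has size $v(H)$. Call $H$ *rooted* if every vertex is connected to $u_1$ or $u_2$, ignoring directions. Put
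$$
\mathcal Z(H)=\mathbb E\prod_{e\in H}\frac{I_e}\rho,\qquad \Theta(H)=V^{|H|-v(H)+1}M^{-|H|/2}.
$$

**Lemma 6.** *There is $\Lambda=(D\ln V)^{O(1)}$ such that, w.h.p. over $\mathcal A$, the following hold for all $H$ with $|H|\le D$.*

*(a) $\mathcal Z(H)\ge\Lambda^{-|H|}$.*

*(b) If $H$ is rooted and $G\subseteq H$, then for all values of $z$ on the vertices of $G$,*
$$
\Big|\,\mathbb E\Big[\prod_{e\in H\setminus G}(I_e/\rho-1)\ \Big|\ z\text{ on the vertices of }G\Big]\Big|\le\Lambda^{|H\setminus G|}\,\frac{\Theta(H)}{\Theta(G)} .
$$

*Proof.* Given $\mathcal A$, both quantities depend only on the shapes of the graphs and on the fixed values of $z$. We fix these, use the randomness of $\mathcal A$, and take a union bound.

(a) Let $H$ be nonempty, with $v\le2|H|$ non-isolated vertices, and put $\chi=16D^2$. A quotient of $H$ is obtained by identifying some of these vertices and merging parallel edges. Choose a quotient $H'$, with $v'$ vertices and $e'$ edges, that maximises $(V/\chi)^{v'}\rho^{e'}$.

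Let $S$ be a nonempty set of vertices of $H'$ spanning $e(S)$ edges. Collapsing $S$ removes $|S|-1$ vertices and at least $e(S)-1$ edges. By maximality,
$$
V^{|S|}\rho^{e(S)}\ge\chi^{|S|-1}M .
$$

Let $N$ count the embeddings of $H'$ in $\mathcal A$, now seen as a directed graph on $[V]$. Its mean is $\bar N\ge\frac12V^{v'}\rho^{e'}$. Janson's inequality [19, Theorem 2.14] states that $N\le\bar N/2$ has probability at most $\exp(-\bar N^2/8\bar\Delta)$. Here $\bar\Delta$ is the expected number of ordered pairs of embeddings, equal or not, that share an edge. We have
$$
\frac{\bar\Delta}{\bar N^2}\le2\sum_{S\ne\emptyset}\frac{(2D)^{|S|}}{V^{|S|}\rho^{e(S)}}\le\frac{2\chi}M\sum_{j\ge1}\Big(\frac{4D^2}\chi\Big)^j\le\frac\chi M .
$$
There are $e^{O(D\ln D)}$ shapes and $c<\mu/4$, so w.h.p. $N\ge\bar N/2$ for all of them. Then $\mathcal Z(H)\ge N/(V^v\rho^{|H|})\ge\chi^{-v}/4$.

(b) Let $F=H\setminus G$ have $j\ge1$ edges. Call the $v'=v(H)-v(G)$ vertices outside $G$ *free*. Each free vertex is connected within $F$ to a vertex of $G$, so $v'\le j$. The conditional expectation equals $V^{j-v'}M^{-j}S$, where
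$$
S=\sum_{z\text{ on the free vertices}}\ \prod_{(u,w)\in F}\big(\mathbf 1\{(z(u),z(w))\in\mathcal A\}-\rho\big).
$$
We must show that $|S|\le\Lambda^jM^{j/2}$.

Expand $S^k$ for even $k$. A term has nonzero mean only if every pair of symbols in it appears at least twice. It then involves $e'\le kj/2$ distinct pairs, and its mean is at most $\rho^{e'}$ in absolute value. Each of its symbols is connected through these pairs to a fixed symbol, so it involves at most $e'$ symbols other than the fixed ones.

Each pattern of coincidences among the symbols therefore contributes at most $(V\rho)^{e'}\le M^{kj/2}$. There are at most $(2kD)^{kj}$ patterns. By Markov's inequality, $|S|>3(2kD)^jM^{j/2}$ has probability at most $3^{-k}$. Take $k=2\lceil3D\ln V\rceil$, and a union bound over the at most $V^{5D}$ choices of the shape of $F$ and its fixed symbols. ∎

**A dual certificate.** Fix $\mathcal A$ as in Lemma 6. For graphs with at most $D$ edges, define
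$$
\phi(G)=\mathbb E[x\mid I_e=1\text{ for all }e\in G],\qquad \alpha(H)=\sum_{G\subseteq H}(-1)^{|H\setminus G|}\phi(G).
$$
Then $\phi(G)=\sum_{H\subseteq G}\alpha(H)$ and $|\alpha(H)|\le2^{|H|}$. Parents are independent, so $\phi$ ignores the components that contain neither $u_1$ nor $u_2$. Hence $\alpha(H)=0$ unless $H$ is rooted. Let
$$
\Xi=\sum_{|H|\le D}\alpha(H)\prod_{e\in H}\frac{I_e(C_e-p)}{1-p}.
$$
For a monomial $Y^G=\prod_{e\in G}Y_e$ with $|G|\le D$, only the terms with $H\subseteq G$ survive the average over the coins. Thus
$$
\mathbb E[Y^G\Xi]=(p\rho)^{|G|}\mathcal Z(G)\,\phi(G)=\mathbb E[Y^Gx].
$$
So every $f$ of degree at most $D$ satisfies $\mathbb E[fx]^2=\mathbb E[f\Xi]^2\le\mathbb E[f^2]\,\mathbb E[\Xi^2]$. The terms of $\Xi$ are orthogonal, which gives
$$
\mathbb E[\Xi^2]=\sum_{|H|\le D}\Big(\frac{p\rho}{1-p}\Big)^{|H|}\mathcal Z(H)\,\alpha(H)^2. \tag{14}
$$

**Bounding the coefficients.** For $F\subseteq H$ we have $\mathbb E[x\prod_{e\in F}I_e/\rho]=\mathcal Z(F)\sum_{G\subseteq F}\alpha(G)$. Summing with signs $(-1)^{|H\setminus F|}$ gives
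$$
\mathbb E\Big[x\prod_{e\in H}\Big(\frac{I_e}\rho-1\Big)\Big]=\sum_{G\subseteq H}\alpha(G)\,\mathbb E\Big[\prod_{e\in G}\frac{I_e}\rho\prod_{e\in H\setminus G}\Big(\frac{I_e}\rho-1\Big)\Big].
$$
Let $H$ be rooted, and put $\psi(H)=\mathcal Z(H)|\alpha(H)|/(\Lambda^{|H|}\Theta(H))$. Isolate the term $G=H$ and apply Lemma 6(b) to all the other expectations. Since $\mathbb Ex=1/V=\Theta(\emptyset)$, we obtain
$$
\psi(H)\le1+\sum_{G\subsetneq H}\psi(G).
$$
For $1\le j\le D$ we have $1+(3D+1)^j-(3D)^j\le(3D)^j$. So $\psi(H)\le(3D)^{|H|}$ by induction.

Write $j=|H|$. Combining this bound with Lemma 6(a) and $|\alpha(H)|\le2^j$ gives
$$
|\alpha(H)|\le(3D\Lambda^2)^j\min(1,\Theta(H))\le(3D\Lambda^2)^j\,\Theta(H)^\mu .
$$
Since $V^{1+\mu}=VM$, it follows that
$$
\mathcal Z(H)\,\alpha(H)^2\le(9D^2\Lambda^3)^j\,\Theta(H)^{1+\mu}=(9D^2\Lambda^3)^j\,(VM)^{j-v(H)+1}M^{-(1+\mu)j/2}.
$$

**Summation.** A rooted graph with $j$ edges has $v\le j+2$ vertices. There are at most $(2VM)^{v-2}v^{2j}$ such graphs for each $v$. The assumption $n\le V^{-\varepsilon}n_c$ gives
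$$
\frac{p\rho}{1-p}\le\frac{2V^{-\varepsilon}M^{(1+\mu)/2}}{VM}.
$$
Insert these bounds in (14). The powers of $M^{(1+\mu)/2}$ cancel, and the powers of $VM$ reduce to $(VM)^{-1}$. Hence
$$
\mathbb E[\Xi^2]\le\frac1{V^2}+\frac1{VM}\sum_{j\ge1}\Big((D\ln V)^{O(1)}V^{-\varepsilon}\Big)^j\le\frac2{VM},
$$
provided that $c$ is small enough. Since $\mathbb E[x^2]=1/V$, this proves Theorem 2(ii). ∎
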